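# Approximate Ranking Beyond Score Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selecting the $k$ items with the highest Borda scores among $n$ items from actively chosen noisy comparisons, with up to $h$ mistakes allowed. Heckel, Simchowitz, Ramchandran and Wainwright gave an algorithm whose cost $N$ is a sum of inverse squared score gaps, and stated a nearly matching lower bound for every comparison matrix with entries in $[3/8,5/8]$. We show that this lower bound is false, by a factor that can be nearly $h$, and we determine how far the cost can be reduced. The missing parameter is the margin $\gamma$ by which some reweighting of the opponents separates the top items from the bottom items. For every score vector in the same range and every margin below a constant, the optimal number of comparisons is
$$\min\{N,\ \gamma^{-2}(n+N/h)\},$$
up to logarithmic factors and a constant rescaling of $h$. One algorithm attains this bound without knowing the scores or the margin, and it is accurate on all matrices. The lower bound holds even when both are known. We also show that no algorithm is optimal at every individual matrix: a loss of a factor $h$, up to logarithms, is unavoidable.

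## 1 Introduction

Rankings of players, products or proposals are often estimated from noisy pairwise comparisons. In the model-free formulation, item $i$ beats item $j$ with an arbitrary unknown probability $M_{ij}$. Items are ordered by their Borda scores, that is, by their probabilities of beating a uniformly random opponent.

For exact ranking with comparison probabilities bounded away from zero, the gaps between the scores determine the sample complexity up to logarithms. It is essentially optimal to compare each item with uniformly random opponents [Hec+19]. Heckel, Simchowitz, Ramchandran and Wainwright [Hec+18] reached the same conclusion for approximate ranking, where $h$ of the selected items may be wrong. Their Hamming-LUCB algorithm uses random opponents, and their Theorem 2 states that it is nearly optimal at every matrix with entries in $[3/8,5/8]$.

We show that approximate ranking behaves differently. An algorithm can measure the scores of a small sample of items, learn from this sample which opponents are informative, and rank all other items against those opponents. Since some mistakes are allowed, the sample also certifies the result. No assumption on the matrix is needed for correctness.

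**Contributions:** We introduce the margin of a comparison matrix and give an algorithm that adapts to it (Theorem 1). Our main lower bound shows that its cost is optimal for each score vector and margin, up to logarithms and rescaling of $h$ (Theorem 2). We then correct the lower bound of [Hec+18], which loses a factor of order $h$ (Theorem 3). Finally, we show that no algorithm has the matrix-by-matrix optimality claimed there (Theorem 4).

**Motivation for choosing the opponents:** Consider a nearly balanced game with three types of items, each of size $n/3$. Type 1 beats type 2 with probability $0.6+\epsilon$. Type 2 beats type 3, and type 3 beats type 1, with probability $0.6$. Comparisons within a type are fair.

The top $n/3$ items are those of type 1, but their lead in score is only about $\epsilon/3$. The bound for Hamming-LUCB is therefore of order $n/\epsilon^2$. Against an opponent of type 2, however, their lead is at least $0.1$. With $h=n/100$, our algorithm finds and verifies such structure using $\widetilde O(n+1/\epsilon^2)$ comparisons.

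**Related works:** Passive ranking under Hamming error is studied in [SW18, CGZ22], and active top-$k$ identification in [Hec+19, GR26]. Degenne and Koolen [DK19] treat problems with several correct answers in the limit of vanishing error probability.

The closest precursor of our use of informative opponents is the work of Jamieson et al. [Jam+15], who find the Borda winner faster under a sparsity assumption. Related gains are known under monotonicity assumptions [CGMS17, SVC23]. Those guarantees assume the structure, whereas here the structure affects only the cost.

Our algorithm uses successive elimination [EMM06], the sampling method of Grigoriadis and Khachiyan for matrix games [GK95, CHW12], and an Occam argument for voting classifiers [BEHW87, SFBL98]. Our main lower bound uses the simulator technique of [SJR17]. It also uses Hadamard matrices, a standard device in lower bounds for margin classifiers.

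## 2 Problem formulation and background

### 2.1 Pairwise probabilities and scores

Comparisons are independent, and $M_{ij}+M_{ji}=1$. We set $M_{ii}=1/2$ and treat a comparison of an item with itself as a fair coin flip. The class $\mathcal C_\mu$ consists of the matrices with all entries at least $\mu$. The score of item $i$ is
$$\tau_i=\frac1{n-1}\sum_{j\ne i}M_{ij}.$$
In the analysis, items are indexed by rank, so that $\tau_1\ge\dots\ge\tau_n$, with ties broken by a fixed rule. The algorithm does not know this indexing.

For an integer $0\le s<\min(k,n-k)$, let $a_s=\tau_{k+s+1}$, $b_s=\tau_{k-s}$ and $D_s=b_s-a_s$. Define
$$\Delta_{s,i}=\max(\tau_i,b_s)-\min(\tau_i,a_s),\qquad N_s=\sum_{i=1}^n\Delta_{s,i}^{-2}.$$
The quantity $N_s$ is at least $n$ and is nonincreasing in $s$. Theorem 1 of [Hec+18] bounds the cost of Hamming-LUCB by $N_h$ times logarithmic factors.

### 2.2 The active approximate ranking problem

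A set $S$ of $k$ items has $|S\setminus[k]|$ *mistakes*. An algorithm is *$(h,\delta)$-accurate* on a class if, for each matrix in the class, the probability that it returns a set with more than $h$ mistakes is at most $\delta$. It is *symmetric* if its behavior commutes with relabeling the items.

We write $\mathbb E_M[T]$ for the expected number of comparisons. The letters $c,C$ denote positive universal constants. The notation $\widetilde O$ hides powers of the logarithm of its argument and of $1/\delta$.

### 2.3 Weighted scores and the margin

For $w\in\mathbb R^n$ with $\|w\|_1\le1$, the *weighted score* of item $i$ is $(Mw)_i$. Let
$$U_s=\{i:\tau_i\ge b_s-D_s/3\},\qquad V_s=\{i:\tau_i\le a_s+D_s/3\}.$$
These sets omit only the items in the middle third of $[a_s,b_s]$, of which there are at most $2s$. The *margin* is
$$\gamma_s(M)=\max_{\|w\|_1\le1}\ \min_{i\in U_s,\,j\in V_s}\big[(Mw)_i-(Mw)_j\big].$$
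Uniform weights give $\gamma_s\ge D_s/6$. In the three-type example, $\gamma_s\ge0.1$ however small $D_s$ is.

## 3 Panel-Rank: Algorithm and analysis

### 3.1 The Panel-Rank algorithm

The algorithm uses two subroutines, whose parameters $L,P,m$ are set in Algorithm 1. Every step uses fresh comparisons.

**Screen$(J,r)$** looks for a superset of the best $r$ items of $J$. Initially all items of $J$ are active. Phase $\ell=1,2,\dots$ proceeds as follows.

1. If more than $P4^{-\ell}$ items are active, stop and return all items that have not been rejected.
2. Estimate each active score from $L4^\ell$ comparisons with uniformly random opponents.
3. Let $\theta$ be the $(r-r')$-th largest of these estimates, where $r'$ items have been accepted so far.
4. Accept the items with estimate above $\theta+2^{1-\ell}$ and reject those below $\theta-2^{1-\ell}$. Both become inactive.

The mirror-image procedure, for the worst $r$ items, is denoted by $\mathrm{Screen}^-$.

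**Learn$(J_+,J_-)$** approximately solves a zero-sum game. The minimizer chooses $(i,j)\in J_+\times J_-$, the maximizer chooses a signed unit vector $\sigma e_o$, and the payoff is $\sigma(M_{io}-M_{jo})$.

Both players run exponential weights for $m$ rounds. In round $t$ they draw actions $(i_t,j_t)$ and $\sigma_te_{o_t}$ independently from their current distributions. Every item is compared once with each of $i_t$, $j_t$ and $o_t$. This gives each player an unbiased estimate of its payoff vector against the other's action, which it uses for its update. The output is the *panel*
$$w=\frac1m\sum_{t=1}^m\sigma_te_{o_t}.$$

**Algorithm 1 (Panel-Rank).** The inputs are $k,h,\delta$. The constants $C_1,C_2,C_3,C_4$ are sufficiently large multiples of five, chosen in this order. For each $B=2n,4n,8n,\dots$, set $L=\lceil C_4\log(B/\delta)\rceil$ and $P=C_3L^3B$, and run the following *epoch*.

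1. *Direct attempt.* Compute $J_+=\mathrm{Screen}([n],k-h)$ and $J_-=\mathrm{Screen}^-([n],n-k-h)$. If they are disjoint, bring $J_+$ to size $k$ by adding or removing random items, and return it.

2. *Panel attempts.* For each $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $n\gamma^{-2}\le B$, set $m=C_1L\gamma^{-2}$ and $Q=C_2mL$. Skip this $\gamma$ if $Q>h$. Otherwise start with a random $k$-set $S$ and $u=\min(k,n-k)$, and repeat the following *stage*.

   - Form $J$ by including each item independently with probability $Q/u$.
   - Compute $J_+=\mathrm{Screen}(J,|J\cap S|-0.6Q)$ and $J_-=\mathrm{Screen}^-(J,|J\setminus S|-0.6Q)$. Abandon the attempt if either index is not positive.
   - Run $\mathrm{Learn}(J_+,J_-)$. Compare each item $i$ with $o_1,\dots,o_m$, and set $\hat z_i=\frac1m\sum_t\sigma_t\mathbf 1\{i\text{ beats }o_t\}$.
   - Abandon the attempt unless $\min_{J_+}\hat z-\max_{J_-}\hat z>\gamma/2$.
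   - Replace $S$ by the $k$ items with largest $\hat z_i$, breaking ties at random. Replace $u$ by $0.9u$. If $u\le h$, return $S$.

The stages are needed because a small sample alone does not locate rank $k$ accurately. The count $|J\cap S|$ locates it with an error governed by the number of mistakes in $S$. Each improvement of $S$ therefore gives better training labels for the next stage.

### 3.2 Guarantees and optimality of the Panel-Rank algorithm

**Theorem 1.** *Let $1\le h<\min(k,n-k)$ and $\delta\in(0,1)$. Panel-Rank is symmetric and $(h,\delta)$-accurate on all comparison matrices. For every $M$ and every integer $0\le s\le h/2$,*
$$\mathbb E_M[T]\le C\Lambda\log^7(\Lambda/\delta),\qquad \Lambda=\min\Big\{N_h,\ \frac1{\gamma_s^2}\Big(n+\frac{N_s}h\Big)\Big\}.$$

The running time is polynomial in $n$ and the number of comparisons.

For the lower bound, fix any sorted vector $\tau\in[3/8,5/8]^n$ with $\sum_i\tau_i=n/2$ and $\tau_k>\tau_{k+1}$. Let $\mathcal M_s(\tau,\gamma)$ consist of the matrices in $\mathcal C_{1/8}$ with sorted scores $\tau$ and margin $\gamma_s\ge\gamma$.

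**Theorem 2.** *Let $1\le h\le\min(k,n-k)/32$, $0\le s\le h$ and $0<\gamma\le1/64$. If an algorithm is $(h,1/20)$-accurate on $\mathcal M_s(\tau,\gamma)$, then some $M$ in this class satisfies*
$$\mathbb E_M[T]\ge c\min\Big\{N_{5h},\ \frac1{\gamma^2}\Big(n+\frac{N_{5h}}h\Big)\Big\}.$$

With $s=\lfloor h/2\rfloor$, the two theorems match up to logarithms and rescaling of $h$. The rescaling costs only a constant when $N_s=O(N_{5h})$, as it does for evenly spaced scores.

The two terms have separate causes. Finding informative opponents costs $n/\gamma^2$. Learning how results against them relate to the scores costs $N/(h\gamma^2)$. Consequently, a margin guarantees a saving only once it exceeds both $\sqrt{n/N}$ and $1/\sqrt h$.

### 3.3 Bounds for individual matrices

Theorem 2 of [Hec+18] concerns algorithms that are $(h,\delta)$-accurate on $\mathcal C_{1/8}$, with $\delta\le0.14$. It asserts that every $M\in\mathcal C_{3/8}$ satisfies
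$$\mathbb E_M[T]\ge c\log\frac1{2\delta}\sum_{i\le k-2h\ \text{or}\ i>k+2h}\Delta_{2h,i}^{-2}.\tag{1}$$

**A counterexample.** Let $M_{ij}=5/8$ for all $i<j$, and take $k=n/2$ and $1\le h\le n/8$. The scores have spacing $1/(4(n-1))$. Hence $N_{\lfloor h/2\rfloor}$ and the sum in (1) are both of order $n^2/h$. The vector $w=e_k$ shows that $\gamma_s\ge1/8$, so Theorem 1 gives
$$\mathbb E_M[T]=\widetilde O(n+n^2/h^2).$$
For $h=\lfloor\sqrt n\rfloor$ and $\delta=0.1$, this is $O(n\log^7n)$, whereas (1) asserts $\Omega(n^{3/2})$.

The error is in the linear program at the end of the proof of (1). Its constraints require $\sum_{i\in G}d_ie_i\ge\log(1/(2\delta))$ for sets $G$ of size $2h+1$. They are already satisfied by $e_i=\log(1/(2\delta))/((2h+1)d_i)$, so the stated solution need not be optimal. The change of measure in that proof does give the following bound.

**Theorem 3.** *Let $0\le2h<\min(k,n-k)$ and $\delta\le1/4$. If an algorithm is $(h,\delta)$-accurate on $\mathcal C_{1/8}$, then every $M\in\mathcal C_{3/8}$ with $\tau_k>\tau_{k+1}$ satisfies*
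$$\mathbb E_M[T]\ge\frac{N_{2h}}{80(2h+1)}\log\frac1{2.4\delta}.$$

Thus, up to logarithms and rescaling, no structure saves more than a factor $h$. Panel-Rank attains this limit when the margin is constant and $N_{2h}\ge nh$. One might hope for an algorithm that attains the best possible saving at every matrix. The next result rules this out, even if the competing algorithms must be symmetric.

**Theorem 4.** *Let $r\ge7$, $n=2^r+2r$ and $k=n/2$. There is a family $\mathcal F\subset\mathcal C_{3/8}$ of matrices with the same sorted scores such that:*

*(a) Every algorithm that is $(\lfloor n/64\rfloor,1/20)$-accurate on $\mathcal F$ has $\mathbb E_M[T]\ge cn^3$ for some $M\in\mathcal F$.*

*(b) For every $M\in\mathcal F$, $1\le h\le n/64$ and $\delta\in(0,1)$, some symmetric algorithm is $(h,\delta)$-accurate on all matrices and has $\mathbb E_M[T]=\widetilde O(n^3/h)$.*

By Theorem 3, the Hamming-LUCB bound at tolerance $2h$ is within a factor $h$, up to logarithms, of the best possible cost at tolerance $h$. By Theorem 4, no algorithm improves this ratio beyond logarithms, even with a larger rescaling of the tolerance.

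### 3.4 Parametric models

Suppose that $M_{ij}=\Phi(\omega_i-\omega_j)$, with $0<\phi_{\min}\le\Phi'\le\phi_{\max}$ on the relevant range. The largest entrywise difference between two rows is then at most $\phi_{\max}/\phi_{\min}$ times their average difference. Applying this to rows $k-s$ and $k+s+1$ gives $\gamma_s\le(\phi_{\max}/\phi_{\min})D_s$, and hence
$$n\gamma_s^{-2}\ge(\phi_{\min}/\phi_{\max})^2N_s.$$
The margin therefore gives no substantial saving in these models. This agrees with the conclusion of [Hec+18] for parametric matrices.

## 4 Proofs

### 4.1 Proof of Theorem 1

We use three lemmas, proved below. Statements about Screen also hold in mirror image for $\mathrm{Screen}^-$.

**Lemma 1.** *$\mathrm{Screen}(J,r)$ uses at most $L^2P$ comparisons. With probability $1-O(nLe^{-L})$, its output contains the $r$ best items of $J$, and the following holds. If $D_s>0$, the $r$-th largest score in $J$ is at least $b_s$, and*
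$$P\ge1024\sum_{i\in J}\Delta_{s,i}^{-2},\tag{2}$$
*then the output is contained in $U_s$.*

**Lemma 2.** *Let $\mathrm{sep}(w)=\min_{J_+}Mw-\max_{J_-}Mw$. With probability $1-O(n^2e^{-L})$, the output of Learn satisfies*
$$\mathrm{sep}(w)\ge\max_{\|w'\|_1\le1}\mathrm{sep}(w')-\gamma/8.$$

**Lemma 3.** *Suppose that $S$ has at most $u$ mistakes at the start of a stage. With probability $1-O(n^2Le^{-L})$, both of the following hold.*

*(i) If the attempt is not abandoned in this stage, the new set has at most $0.9u$ mistakes.*

*(ii) If $s\le h/2$, $\gamma\le\gamma_s$ and (2) holds, the attempt is not abandoned in this stage.*

We also use an elementary fact.

$(*)$ *If a set $A$ omits at most $y$ items of $[k]$ and contains at most $y$ other items, then any $k$-set that contains $A$ or is contained in $A$ has at most $y$ mistakes.*

**Accuracy.** On the event of Lemma 1, a successful direct attempt has $J_+\supseteq[k-h]$, and $J_+$ contains no rank beyond $k+h$. Its output is accurate by $(*)$.

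In a panel attempt, the initial set has at most $u$ mistakes, and Lemma 3(i) preserves this property. An epoch has at most $L$ panel attempts, each with at most $L$ stages. The probability that any of the lemmas fails in the epoch is thus $O(n^2L^3e^{-L})\le\delta/(100B)$. Summing over $B$ proves accuracy. Symmetry holds by construction.

**Cost.** An epoch uses $O(L^2(L^2P+nm))=O(L^7B)$ comparisons. We claim that each epoch with $B\ge4\Lambda$ terminates the algorithm with probability at least $7/8$.

If $P\ge1024N_h$, Lemma 1 places the two sets of the direct attempt in the disjoint sets $U_h$ and $V_h$. This proves the claim when $\Lambda=N_h$.

Otherwise, choose a dyadic $\gamma\in(\gamma_s/2,\gamma_s]$. Then
$$n\gamma^{-2}\le B,\qquad QN_s/h\le C_1C_2L^2B.$$
If $Q>h$, then $N_h\le N_s\le C_1C_2L^2B$, and the direct attempt again succeeds. If $Q\le h$, the attempt with this $\gamma$ is run unless the algorithm has already stopped. In each stage, the sum in (2) has expectation $QN_s/u\le C_1C_2L^2B$. For large $C_3$, Markov's inequality shows that (2) fails with probability at most $1/(20L)$. Lemma 3(ii) and a union bound over the stages prove the claim.

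The budget doubles between epochs, while the probability of continuing falls by a factor of eight once $B\ge4\Lambda$. Summing the costs proves the theorem. ∎

#### 4.1.1 Proof of Lemma 1

The item with estimate $\theta$ always remains active. Hence at most $\log_4P\le L$ phases are completed, each using at most $LP$ comparisons. By Hoeffding's inequality, with the stated probability all estimates in every phase $\ell$ are accurate to $2^{-\ell}$.

Let $x$ be the $r$-th largest score in $J$. Inductively, accepted items have scores above $x$ and rejected items have scores below $x$. Indeed, this hypothesis makes $x$ the $(r-r')$-th largest active score. Thus $|\theta-x|\le2^{-\ell}$, and the next decisions are also correct. This proves the first inclusion.

Items that remain active after phase $\ell$ have scores within $4\cdot2^{-\ell}$ of $x$. Suppose the procedure stops in phase $\ell$, and put $\rho=8\cdot2^{-\ell}$. Every returned score is at least $x-\rho$, and more than $P\rho^2/64$ items of $J$ have scores within $\rho$ of $x$.

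Suppose that $x\ge b_s$ but some returned item is outside $U_s$. Then
$$\rho>x-b_s+D_s/3\ge(x-a_s)/3.$$
Every item within $\rho$ of $x$ consequently has $\Delta_{s,i}\le\rho+x-a_s\le4\rho$. The sum in (2) then exceeds $P/1024$, a contradiction. ∎

#### 4.1.2 Proof of Lemma 2

Write $G$ for the payoff function. Let $p_t,q_t$ be the distributions of the minimizer and maximizer, and let $\hat\ell_t,\hat g_t$ be their estimated payoff vectors.

Exponential weights with $A$ actions, payoffs in $[-1,1]$ and learning rate $\sqrt{2\log A/m}$ has regret at most $\sqrt{2m\log A}$ on every sequence [CBL06, Theorem 2.2]. Therefore
$$\max_v\sum_t\hat g_t(v)\le\sum_t\langle q_t,\hat g_t\rangle+C\sqrt{mL},$$
$$\sum_t\langle p_t,\hat\ell_t\rangle\le\min_{i,j}\sum_t\hat\ell_t(i,j)+C\sqrt{mL}.$$
Both inner products have conditional mean $G(p_t,q_t)$, so their difference is a bounded martingale difference. The same is true of
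$$\hat g_t(v)-G((i_t,j_t),v)\quad\text{and}\quad\hat\ell_t(i,j)-G((i,j),\sigma_te_{o_t}).$$
Azuma's inequality and a union bound over the actions give, with the stated probability,
$$\max_v\frac1m\sum_tG((i_t,j_t),v)\le\mathrm{sep}(w)+C\sqrt{L/m}.$$
The $\ell_1$ ball is the convex hull of the signed unit vectors, so the left side is at least $\mathrm{sep}(w')$ for every $w'$ in that ball. Taking $C_1$ large completes the proof. ∎

#### 4.1.3 Proof of Lemma 3

Recall that $Q\le h<u\le\min(k,n-k)$. Put $v=\lceil0.7u\rceil$. We argue for the top items, as the bottom items are symmetric.

**Locating the boundary.** By Bernstein's inequality, with probability $1-O(n^2e^{-L})$,
$$\Big||X\cap J|-\frac Qu|X|\Big|\le0.01Q$$
for every rank interval $X$ of size at most $u$, and for $X=S\setminus[k]$ and $X=[k]\setminus S$. The last two sets have equal size. Thus $|J\cap S|$ and $|J\cap[k]|$ differ by at most $0.02Q$. For $s\le h/2$, it follows that
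$$|J\cap[k-v]|\le|J\cap S|-0.67Q,\qquad |J\cap[k-s]|\ge|J\cap S|-0.53Q.$$
The index $|J\cap S|-0.6Q$ is therefore positive, and Lemma 1 gives
$$J\cap[k-v]\subseteq J_+.\tag{3}$$
The score at this index is at least $b_s$. Under the hypotheses of (ii), Lemma 1 thus also gives $J_+\subseteq U_s$.

**Generalization.** There are at most $(2n)^m$ possible panels. For each panel $w$, fix a set of $\lceil u/10\rceil$ items of $[k-v]$ with the smallest weighted scores. The sample $J$ misses this set with probability at most $e^{-Q/10}$. For large $C_2$, it meets all these sets with probability at least $1-e^{-L}$. By (3), whichever panel is learned, fewer than $u/10$ items of $[k-v]$ have weighted score below $\min_{J_+}Mw$.

**Conclusion.** By Hoeffding's inequality, $\|\hat z-Mw\|_\infty\le\gamma/8$ with probability $1-O(ne^{-L})$.

For (i), let $\theta$ be the midpoint of $\min_{J_+}\hat z$ and $\max_{J_-}\hat z$. An item with $(Mw)_i\ge\min_{J_+}Mw$ satisfies
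$$\hat z_i\ge\min_{J_+}\hat z-\gamma/4>\theta.$$
The set $\{i:\hat z_i>\theta\}$ therefore omits at most $v+u/10\le0.9u$ top items. Symmetrically, it contains at most $0.9u$ bottom items. Now apply $(*)$.

For (ii), we have $J_+\subseteq U_s$ and $J_-\subseteq V_s$. Lemma 2 gives $\mathrm{sep}(w)\ge7\gamma/8$, so the observed separation is at least $5\gamma/8>\gamma/2$. ∎

### 4.2 Proof of Theorem 2

We first construct a hard random assignment of the scores to the items. We then add a margin in two ways, one for each term of the bound. Throughout, we use the Bernoulli divergence bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

Write $N=N_{5h}$ and $f(i)=\Delta_{5h,k+i}^{-2}$ for $1\le i\le n-k$. Reversing all outcomes and exchanging $k$ with $n-k$ if necessary, we may assume $\sum_if(i)\ge N/2$. The function $f$ is nonincreasing, and it is constant for $i\le5h+1$.

For a rearrangement $x$ of $\tau$, define
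$$M^x_{ij}=\frac12+\frac{n-1}n(x_i-x_j).$$
Call a matrix $F$ *neutral* if it is antisymmetric, has zero row sums, and has entries in $[-1/8,1/8]$. For neutral $F$, the matrix $M^x+F$ belongs to $\mathcal C_{1/8}$ and has score vector $x$.

Given an integer $1\le d\le h$, put
$$g=\lceil3h/d\rceil,\qquad q=\lfloor(n-k)/(8g)\rfloor.$$
Then $3h\le dg\le4h$ and $q\ge d$. Divide the ranks $k-h-dg+1,\dots,k-h$ into $d$ consecutive *high blocks* of size $g$. Divide $k+h+1,\dots,k+h+qg$ into $q$ consecutive *low blocks* of size $g$.

Use these same sets of indices as groups of item labels $G_1,\dots,G_{d+q}$. Assign the blocks of scores to the groups by a uniformly random bijection, keeping the order within each block. Every other label $i$ is *fixed* and receives $x_i=\tau_i$.

**Lemma 4.** *Let $F$ be neutral and not depend on $x$. An algorithm making at most $c\,dN/h$ comparisons on $M^x+F$ has at most $h$ mistakes with probability at most $0.8$, averaged over $x$.*

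Suppose that an algorithm as in the theorem has expected cost at most $T_0/20$ throughout the class. Truncate it at $T_0$ comparisons, returning an arbitrary $k$-set if needed. It then succeeds with probability at least $0.9$ throughout the class.

Let $\Theta=\{i:x_i\ge(a_s+b_s)/2\}$. This set contains $U_s$ and is disjoint from $V_s$. It is the union of a nonrandom set $G_0$ of fixed labels and the $d$ groups that receive high blocks.

If $\sum_iw_i=0$, then $M^xw$ is a constant vector. Hence $M^x+F$ has margin at least $\gamma'$ whenever some $w$ satisfies
$$\textstyle\sum_iw_i=0,\qquad\|w\|_1\le1,\qquad Fw=\gamma'\mathbf 1_\Theta+\text{constant}.\tag{4}$$

At most $3n/16$ labels belong to the groups. We can therefore choose a set $Z$ of fixed labels, entirely inside or entirely outside $G_0$, whose size $z$ is a power of two in $(3n/16,3n/8]$. Since $g\ge3$ and $n\ge64$, we have $d+q+1\le z-1$.

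**The cost of learning the weights.** Take $d=\min\{h,\lfloor(64\gamma)^{-2}\rfloor\}$. Let $v_0,\dots,v_{d+q}$ be distinct nonconstant rows of the Sylvester–Hadamard matrix on $Z$, extended by zero. These vectors are orthogonal, sum to zero, and have entries $\pm1$ on $Z$. Define
$$y_\ell=\mathbf 1_{G_\ell}-\frac{|G_\ell|}n\mathbf 1,\qquad F=\frac1{32}\sum_{\ell=0}^{d+q}\big(y_\ell v_\ell^\top-v_\ell y_\ell^\top\big).$$
Each $y_\ell$ sums to zero, and $\sum_\ell|y_\ell(i)|\le2$ for every $i$. Thus $F$ is neutral. It does not depend on $x$.

Each $y_\ell$ is constant on $Z$, so it is orthogonal to every $v_{\ell'}$. Hence $Fv_\ell=(z/32)y_\ell$. Let $E$ consist of $0$ and the indices of the groups receiving high blocks, and put
$$w=\frac1{z\sqrt{d+1}}\sum_{\ell\in E}v_\ell.$$
Then $\|w\|_1\le\sqrt z\,\|w\|_2=1$, and (4) holds with $\gamma'=1/(32\sqrt{d+1})\ge\gamma$. Every matrix $M^x+F$ is therefore in the class. Lemma 4 gives
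$$T_0\ge c\min\{N,\ N/(h\gamma^2)\}.\tag{5}$$

**The cost of finding the opponents.** Now take $d=h$, and split the corresponding set $Z$ into $z/2$ pairs. For a pair $\{o,o'\}$, let
$$v=e_o-e_{o'},\qquad y=\mathbf 1_\Theta-\frac{|\Theta|}n\mathbf 1,\qquad F=\gamma(yv^\top-vy^\top).$$
This matrix is neutral. Since $y\perp v$, condition (4) holds with $w=v/2$ and $\gamma'=\gamma$. Hence $M^x+F$ is in the class.

The matrices $M^x$ and $M^x+F$ differ only on comparisons involving $o$ or $o'$, and there by at most $2\gamma$. Each such comparison contributes at most $37\gamma^2$ to the divergence between the transcripts. A comparison involves at most two pairs. By the chain rule, the divergence from the transcript under $M^x$ to that under $M^x+F$, averaged over pairs, is at most $148\gamma^2T_0/z$.

If $T_0\le cn/\gamma^2$, Pinsker's and Jensen's inequalities make the average total variation distance at most $0.05$. Both matrices have the same top set, so the algorithm succeeds on every $M^x$ with probability at least $0.85$. Lemma 4, applied with $F=0$, then forces $T_0\ge cN$. Thus
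$$T_0\ge c\min\{N,\ n/\gamma^2\}.\tag{6}$$
Combining (5) and (6) proves the theorem. ∎

#### 4.2.1 Proof of Lemma 4

Give item $i$ a coin with bias $\frac12+3\frac{n-1}n(x_i-\frac12)\in[1/8,7/8]$. A comparison of $i$ with $j$ can be simulated by choosing uniformly among three options:

- flip coin $i$;
- flip coin $j$ and reverse the result;
- draw a Bernoulli variable with the known mean $1/2+3F_{ij}$.

It therefore suffices to consider an algorithm that makes at most $T_0$ coin flips.

Let $K_j$ count the flips in the group receiving low block $j$, and put $t_j=10^{-5}f(h+jg)$. Let $Y_{bj}$ be the selected fraction of high block $b$ minus the selected fraction of low block $j$. We claim that
$$\mathbb E[Y_{bj}]\le\frac1{30}+2\,\mathbb P(K_j>t_j).\tag{7}$$

Following the simulator method [SJR17], pair each assignment $x$ with the assignment $x'$ that exchanges the positions of these two blocks. Modify both environments so that the group holding low block $j$ switches to the biases of high block $b$ after $\lfloor t_j\rfloor$ flips. Each modified environment can be coupled with its original so that they agree unless $K_j>t_j$.

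The two modified environments differ on at most $2t_j$ flips. The relevant scores differ by at most $f(h+jg)^{-1/2}$, so each such flip contributes divergence at most $83/f(h+jg)$. By Pinsker's inequality, the transcripts are within total variation distance $1/30$.

The difference between the selected fractions of the two label groups lies in $[-1,1]$. It equals $Y_{bj}$ under $x$ and $-Y_{bj}$ under $x'$. Therefore
$$\mathbb E_x[Y_{bj}]+\mathbb E_{x'}[Y_{bj}]\le\frac2{30}+2\,\mathbb P_x(K_j>t_j)+2\,\mathbb P_{x'}(K_j>t_j).$$
Averaging over $x$ proves (7).

Now average (7) over $b$ uniformly, and over $j$ with weights $t_j/\sum_{j'}t_{j'}$. These weights are at most $1/d$, because $t_1=\dots=t_d$ are maximal. With at most $h$ mistakes, the average of $Y_{bj}$ is at least $1-2h/(dg)\ge1/3$. It is always at least $-1$. If $\pi$ is the success probability, Markov's inequality and $\sum_jK_j\le T_0$ give
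$$\frac43\pi-1\le\frac1{30}+\frac{2T_0}{\sum_jt_j}.$$
Hence $\pi\le0.8$ whenever $T_0\le\sum_jt_j/60$.

It remains to bound $\Sigma=g\sum_{j\le q}f(h+jg)$ from below. Monotonicity gives
$$\Sigma\ge\sum_{i=h+g}^{h+(q+1)g-1}f(i),\qquad \Sigma\ge3hf(1)\ge\frac35\sum_{i<h+g}f(i).$$
Together, these two ranges cover at least the first eighth of $\{1,\dots,n-k\}$. Thus $\frac83\Sigma\ge N/16$, and $\sum_jt_j\ge cN/g\ge c\,dN/(4h)$. ∎

### 4.3 Proof of Theorem 3

We follow the change of measure in [Hec+18], applying it to disjoint groups. Assume $\mathbb E_M[T]<\infty$. Put $g=2h+1$ and $f(i)=\Delta_{2h,k+i}^{-2}$. As before, assume $\sum_if(i)\ge N_{2h}/2$.

For $1\le j\le\lfloor(n-k)/g\rfloor$, let
$$G_j=\{k+(j-1)g+1,\dots,k+jg\},\qquad \epsilon_j=\tau_{k-2h}-\tau_{k+jg}=f(jg)^{-1/2}.$$
Form $M'$ by raising the probability that an item of $G_j$ beats an item outside $G_j$ by $\epsilon_j\le1/4$. Then $M'\in\mathcal C_{1/8}$. Relative to all other scores, the scores of $G_j$ increase by $\epsilon_jn/(n-1)$. Every item of $G_j$ now outranks item $k-2h$, and hence belongs to the top $k$.

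Consider the event that the algorithm stops and selects at most $h$ items of $G_j$. It has probability at least $1-\delta$ under $M$ and at most $\delta$ under $M'$. By [KCG16, Lemma 1], the expected sum of the divergences of the comparisons made under $M$ is at least $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$. If $T_j$ counts the comparisons involving $G_j$, then
$$10\epsilon_j^2\,\mathbb E_M[T_j]\ge\log\frac1{2.4\delta}.$$
We have $\sum_jT_j\le2T$. Since $f$ is nonincreasing and constant on $\{1,\dots,g\}$, we also have $2g\sum_jf(jg)\ge\sum_if(i)$. Summing over $j$ proves the bound. ∎

### 4.4 Proof of Theorem 4

Take $2r$ *anchors* $o_\ell,o'_\ell$, with respective scores $\frac12\pm\frac1{64}(1+\ell/r)$ for $1\le\ell\le r$. Give each of the other $2^r$ items a distinct address in $\{-1,1\}^r$. Let $y_\ell$ record the $\ell$-th coordinate of the address, with value zero on anchors. Put
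$$v_\ell=e_{o_\ell}-e_{o'_\ell},\qquad F=\frac1{16}\sum_{\ell=1}^r\big(y_\ell v_\ell^\top-v_\ell y_\ell^\top\big).$$
This matrix is neutral, with entries of absolute value at most $1/16$.

Let $\mathcal F$ consist of all matrices $M^x+F$ in which half of the non-anchors have score $1/2+1/n$ and the rest have score $1/2-1/n$. All scores are within $1/32$ of $1/2$, so $\mathcal F\subset\mathcal C_{3/8}$. Moreover, $N_s$ is of order $n^3$ for every $s\le n/4$.

**Part (a).** Apply Lemma 4 with $d=h=\lfloor n/64\rfloor$. Its blocks contain no anchors, so all of its matrices lie in $\mathcal F$. Truncation as in Section 4.2 gives the bound on expected cost.

**Part (b).** Fix $M\in\mathcal F$ and let $L=\lceil C\log(n/\delta)\rceil$. The algorithm stores the addresses of the top items of $M$ and proceeds as follows.

1. Estimate every score to accuracy $1/(200r)$, and use the estimates to identify the anchors.
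2. Compare each other item $O(L)$ times with each $o_\ell$ to read its address. Form a candidate $k$-set $S$ from the stored addresses and the anchors $o_\ell$.
3. Draw $\lceil nL/h\rceil$ items uniformly with replacement from $S$, and as many from its complement. Estimate their scores to accuracy $1/(3n)$.
4. Return $S$ if all estimates from $S$ exceed $1/2+1/(2n)$ and all the others are below $1/2-1/(2n)$.

If decoding does not produce a $k$-set, or the final check fails, it runs Panel-Rank with confidence parameter $\delta/2$. With random tie-breaking, this algorithm is symmetric.

On any matrix, suppose that $S$ has more than $h$ mistakes. With probability at least $1-\delta/2$, the estimates in step 3 are accurate, and the samples include both a bottom item of $S$ and a top item outside $S$. The check then fails, since passing would give the former a strictly larger score than the latter. This proves accuracy.

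On any relabeling of $M$, steps 1 and 2 recover the top set and the check passes, except with probability at most $1/n$. These two steps cost $\widetilde O(n)$ comparisons, and step 3 costs $\widetilde O(n^3/h)$. By Theorem 1, the fallback contributes $\widetilde O(n^2)$ to the expectation. The total is $\widetilde O(n^3/h)$. ∎

## 5 Discussion

Allowing mistakes has two benefits. It enlarges the relevant score gaps, as shown in [Hec+18]. It also allows a rule learned from a few items to be certified for almost all the others. For bounded comparison probabilities, the second benefit is absent in exact ranking, and it can save a further factor of $h$. Theorems 1 and 2 determine how much of this saving a given margin guarantees.

Several questions remain. We have not optimized the logarithmic factors, and our bounds use different multiples of $h$, so they can be far apart when $N_h$ changes abruptly. The margin exempts only items near the boundary, and it would be useful to know the cost when a few arbitrary items may violate it. Finally, Theorem 4 shows that no algorithm can exploit every kind of structure at once, which leaves open which other kinds can be learned at no extra cost.
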